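\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Alloc}{\mathcal{P}}
\newcommand{\Anch}{\mathcal{S}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Test}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Bayesian Efficiency under Lifetime Adjustment Costs\\ for Arbitrary Excess Profiles}
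\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian learner pays $c(x)$ whenever it moves its action by a distance $x$. We determine when it can keep the expected lifetime charge finite while losing only $O(G(J))$ against the predictive Bayes actions up to time $2^J$. The answer covers every bounded monotone charge and every nondecreasing profile $G$. Nguyen (2026) treated profiles $G(J)=o(J)$, for smooth risks with stationary optima, through an allocation program. We show that the general criterion is finiteness of that program together with convergence of one explicit series, and that deterministic checkpoints always suffice. Population risks must be strongly convex, but they may be nonsmooth and their optima may lie anywhere on the boundary. The order-$1/n$ lower bound on posterior uncertainty is weakened to logarithmic growth of the cumulative Bayes risk, which we prove necessary for the criterion. We also answer a question of Nguyen in the negative: uniform square integrability of the gradient witness cannot be replaced by a bounded second moment. The replacement is valid for profiles that grow at least linearly in $J$. For each of those profiles we find the optimal order of the number of revisions.
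\end{abstract}

\section{Introduction}\label{sec:intro}
How much predictive loss must a Bayesian learner accept if all of its revisions together are to have finite expected cost? Nguyen~\cite{nguyen} settled this question when the accepted loss is $o(\log T)$ over $T$ predictions, the population risk is smooth, and its gradient vanishes at the optimum. We settle it for every growth rate, with no smoothness or boundary condition.

Take Bernoulli observations with a uniform prior and squared loss, and charge $c(x)=1/\log(e/x)$ for a move of length $x$. The Bayes action is the posterior mean. By~\cite{nguyen}, a policy of finite expected cost cannot stay within cumulative loss $o(\log T)$ of it. That result does not say what such a policy can achieve. The allocation program of~\cite{nguyen}, applied outside its range, would predict that $(\log T)^3$ is within reach. Our theorem shows that no power of $\log T$ is, whereas $\exp((\log T)^s)$ is attainable for every $s>0$.

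In general, let $\EE_T(A)$ be the cumulative expected loss of a policy $A$ above that of the current Bayes actions, and let $V_c(A)$ be its lifetime charge. We ask for a single policy with $\EE_{2^J}(A)=O(G(J))$ and $\E V_c(A)<\infty$. Two obstructions arise. A tight budget forces many revisions inside each doubling epoch, and the allocation value $\Alloc(c,G)$ of~\cite{nguyen} measures their cost. A generous budget lets an action survive several epochs, but the excess grows exponentially with their number. A new series $\Anch(c,G)$ measures the cost of the revisions that this forces. An irregular profile can alternate between the two regimes indefinitely.

Theorem~\ref{thm:main} states that there is no third obstruction: $(c,G)$ is attainable exactly when both quantities are finite. The following table compares it with the main theorem of~\cite{nguyen}.
\begin{center}
\begin{tabular}{@{}lll@{}}
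\toprule
 & Theorem 1 of \cite{nguyen} & Theorem~\ref{thm:main}\\
\midrule
Profile & nondecreasing, $G(J)=o(J)$ & nondecreasing\\
Population risk & strongly convex, Lipschitz gradient & strongly convex\\
Optima & interior or stationary & unrestricted\\
Information & action variance $\gtrsim1/n$ for all large $n$ & cumulative Bayes risk $\gtrsim\log T$\\
\bottomrule
\end{tabular}
\end{center}
Both theorems require an observable gradient witness whose squared norm is uniformly integrable. Whether a bounded second moment would be enough is left open in~\cite[Section~6]{nguyen}. Theorem~\ref{thm:sharp} gives a counterexample, and it also shows that our information condition cannot be weakened.

Section~\ref{sec:consequences} turns the criterion into explicit thresholds and revision counts. Section~\ref{sec:models} treats constrained and penalized logistic decisions and presents the counterexample. Section~\ref{sec:proof} proves the characterization, with supporting lemmas in the appendices.

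\subsection{Related work}
\paragraph{Lifetime charges and switching budgets.}
The closest work is~\cite{nguyen}. We take from it the model, the allocation program, the risk-energy identity \eqref{eq:energy}, the passage from benchmark motion to forced revisions, and the within-epoch mesh with its treatment of exceptional jumps. Its Appendix~G.2 observes, for a fixed fee, that the allocation test alone fails for fast profiles.

Sparse update grids are familiar in online learning. Geometric grids and grids with $O(\log\log T)$ points appear in work on switching costs and batched bandits~\cite{cds,perchet,gao,slx}. Iterated logarithms appear in pricing with few price changes~\cite{cheung}. Sherman and Koren~\cite{sherman} use logarithmically many switches for stochastic convex losses. These papers count switches up to a horizon. Our question concerns a general distance-dependent charge over an infinite lifetime, under one fixed prior, with a constraint at every horizon.

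\paragraph{Benchmark motion and statistical tools.}
The converse in~\cite{nguyen} converts a nonzero predictive gradient into displacement of the Bayes action. This is unavailable at a kink or an active constraint, where the gradient can change while the action stays in place. We instead reweight the data until the Bayes action has to leave a small cell, and use exchangeability to divide this sensitivity among short windows. The weight is a product of the kind used in testing by betting~\cite{wsr}, and the differentiation step is in the spirit of the Margulis--Russo formula~\cite{russo}. The auxiliary estimates use weighted stochastic subgradient descent~\cite{lsb}, gradient truncation~\cite{nazin}, selection among independent estimates~\cite{hsu,nguyen}, and the van Trees method~\cite{gill}. The witness in the counterexample is weighted by an inverse tail probability, as in randomized debiasing~\cite{rhee}. We prove every version that we need.

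\section{Model and main characterization}\label{sec:model}
\paragraph{Notation.}
The norm $\norm\cdot$ is Euclidean, $\Proj$ is Euclidean projection, and $\N=\{1,2,\ldots\}$. Intervals of indices contain only integers. \emph{Epoch} $j$ is the set of observation counts $[2^j,2^{j+1})$. The letter $C$ denotes a finite constant that may vary between occurrences, and $\lesssim,\gtrsim,\asymp$ hide such constants.

\subsection{Bayesian decisions and policies}
A latent state $\theta$ has prior $\pi$. Given $\theta$, the observations $Z_1,Z_2,\ldots$ are iid with law $P_\theta$. The state and observation spaces are standard Borel, and $\E_\theta$ denotes expectation given $\theta$. Let $\G_n=\sigma(Z_1,\ldots,Z_n)$, and let $\F_n$ be $\G_n$ enlarged by a random seed independent of the state and the data.

Actions lie in a nonempty compact convex set $K\subset\R^d$ of diameter at most one. A loss $f_z(w)$ defines the population risk $R_\theta(w)=\E_\theta f_{Z_1}(w)$. The predictive risk $r_n$ is the average of $R_\theta$ under a regular posterior given $\G_n$. Under the assumptions below, both are Lipschitz and strongly convex. They therefore have unique measurable minimizers on $K$, the \emph{latent optimum} $b_\theta$ and the \emph{Bayes action} $B_n$. Every $\F_n$-measurable action $X$ satisfies $\E[R_\theta(X)\mid\F_n]=r_n(X)$.

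A \emph{policy} is a sequence $A=(A_n)_{n\ge0}$ of $\F_n$-measurable actions. A \emph{checkpoint policy} is specified by a deterministic set of counts, finite or infinite, that contains $0$. It issues $A_n=B_t$, where $t$ is the last checkpoint not exceeding $n$.

\subsection{Excess and lifetime charge}
A \emph{charge} is a nondecreasing function $c:[0,1]\to[0,\infty)$ with $c(0)=0$. A \emph{profile} is any nondecreasing function $G:\N\to[1,\infty)$. Put
\[
 \EE_T(A)=\sum_{n<T}\E[r_n(A_n)-r_n(B_n)],\qquad
 V_c(A)=\sum_{n\ge1}c(\norm{A_n-A_{n-1}}),
\]
and let $N_A(T)$ count the $n\in[1,T)$ with $A_n\ne A_{n-1}$. A policy \emph{attains} $(c,G)$ if, for some finite $C_A>0$,
\begin{equation}\label{eq:attain}
 \EE_{2^J}(A)\le C_AG(J)\quad(J\ge1),\qquad \E V_c(A)<\infty.
\end{equation}
The benchmark is described by
\[
 g_n=\E[R_\theta(B_n)-R_\theta(b_\theta)],\qquad
 \Risk_T=\sum_{n<T}g_n,\qquad
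 q_n=\E\norm{b_\theta-\E[b_\theta\mid\G_n]}^2.
\]

\subsection{Statistical assumptions}
\begin{assumption}[Curvature]\label{ass:curv}
The loss is jointly measurable, and $|f_z(w)|\le H_0(z)$ on $K$ with $\E H_0(Z_1)<\infty$. There are $\kappa>0$ and a measurable set $\Theta_0$ of prior probability one such that $R_\theta-\kappa\norm\cdot^2$ is finite and convex on $K$ for $\theta\in\Theta_0$.
\end{assumption}

\begin{assumption}[Subgradient witness]\label{ass:wit}
There are a jointly measurable field $\xi_z(w)\in\R^d$, not depending on $\theta$, and a finite $M_2>0$ such that, for $\theta\in\Theta_0$ and $u,w\in K$,
\[
 \E_\theta\norm{\xi_{Z_1}(w)}^2\le M_2,\qquad
 R_\theta(u)\ge R_\theta(w)+\ip{\zeta_\theta(w)}{u-w},
 \quad\text{where }\zeta_\theta(w)=\E_\theta\xi_{Z_1}(w).
\]
\end{assumption}
Rescaling the loss does not affect attainability, so the proofs take $M_2=1$. Then $R_\theta$ is $1$-Lipschitz and $g_0\le1$. Strong convexity gives quadratic growth at constrained minimizers:
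\[
 R_\theta(w)-R_\theta(b_\theta)\ge\kappa\norm{w-b_\theta}^2,\qquad
 r_n(w)-r_n(B_n)\ge\kappa\norm{w-B_n}^2.
\]
For $s\le t$ we have $\E r_t(B_s)=\E R_\theta(B_s)$. This yields the risk-energy relation
\begin{equation}\label{eq:energy}
 \kappa\E\norm{B_t-B_s}^2\le\E[r_t(B_s)-r_t(B_t)]=g_s-g_t .
\end{equation}
In particular $g_n$ is nonincreasing. Lemma~\ref{lem:risk} in Appendix~\ref{app:stat} shows that
\begin{equation}\label{eq:rate}
 g_n\le1/(\kappa n)\qquad(n\ge1).
\end{equation}
Hence $\Risk_T=O(\log T)$. The next assumption asks that this order be exact.

\begin{assumption}[Logarithmic Bayes risk]\label{ass:info}
$\liminf_{T\to\infty}\Risk_T/\log T>0$.
\end{assumption}

\begin{assumption}[Uniform square integrability, UI2]\label{ass:ui}
As $R\to\infty$,
\[
 \tau(R):=\sup_{\theta\in\Theta_0,\,w\in K}
 \E_\theta\big[\norm{\xi_{Z_1}(w)}^2\ind_{\{\norm{\xi_{Z_1}(w)}>R\}}\big]\longrightarrow0.
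\]
\end{assumption}
Every model admitted in~\cite{nguyen} satisfies these four assumptions. For Assumption~\ref{ass:info}, note that $g_n\ge\kappa q_n$, and that $q_n\gtrsim1/n$ is assumed there.

\subsection{Allocation, anchors and characterization}
Write $d_i=c(2^{-i})$. The allocation value is
\[
 \Alloc(c,G)=\inf\Big\{\sum_{i\ge1}\frac{d_i}{a_i}:\ a_i>0,\ \sum_{i\le m}a_i\le G(m)\text{ for all }m\Big\}.
\]
Zero allowances are permitted in~\cite{nguyen}. The infimum is the same, as one sees by mixing in a positive summable sequence. By scaling, $\Alloc(c,G)<\infty$ as soon as some positive sequence has finite cost and prefix sums $O(G(m))$.

For the second quantity, define
\begin{equation}\label{eq:successor}
 \Phi(j)=\min\{J>j:\ G(J)<j\,2^{J-j}\},\qquad\min\varnothing=\infty.
\end{equation}
Holding $B_{2^j}$ until time $2^J$ produces excess of order at most $2^{J-j}$. The factor $j$ shares the budget among the roughly $j$ epochs of comparable index. Set $j_0=1$ and $j_{r+1}=\Phi(j_r)$, stopping if the value is infinite. We call the finite terms \emph{anchors} and put
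\[
 \Anch(c,G)=\sum_{r:\,j_r<\infty}d_{j_r},\qquad \nu(J)=\#\{r:j_r\le J\}.
\]
The anchors depend only on $G$.

\begin{theorem}[Characterization for all profiles]\label{thm:main}
Under Assumptions~\ref{ass:curv}--\ref{ass:ui}, the following are equivalent for every charge $c$ and every profile $G$.
\begin{enumerate}
\item[(i)] Some policy, possibly adaptive and randomized, attains $(c,G)$.
\item[(ii)] $\Alloc(c,G)<\infty$ and $\Anch(c,G)<\infty$.
\item[(iii)] A checkpoint policy attains $(c,G)$ and has $\E[V_c(A)^q]<\infty$ for all $q>0$.
\end{enumerate}
\end{theorem}
When $G(J)=O(J)$, the second condition in (ii) follows from the first (Proposition~\ref{prop:single}). Theorem~\ref{thm:main} therefore contains the characterization of~\cite{nguyen}. The dual formula for $\Alloc$ in~\cite[Appendix~E]{nguyen} is deterministic and valid for all profiles, so it may be used in (ii) as well.

\paragraph{Example.}
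Neither condition implies the other. For $c(x)=\ind_{\{x>0\}}$ and $G(J)=J^3$, the choice $a_i=i^2$ shows $\Alloc<\infty$, but there are infinitely many anchors and $\Anch=\infty$. For $G\equiv1$ every positive integer is an anchor, so $\Anch=\sum_id_i$, while Cauchy--Schwarz gives $\Alloc\ge(\sum_i\sqrt{d_i})^2$. The charge $c_\alpha(x)=[\log(e/x)]^{-\alpha}$ with $1<\alpha\le2$ then has $\Anch<\infty=\Alloc$.

\begin{theorem}[Role of information and uniform integrability]\label{thm:sharp}
Consider models satisfying Assumptions~\ref{ass:curv} and~\ref{ass:wit}.
\begin{enumerate}
\item[(a)] In every such model, (ii) implies (iii). Under Assumption~\ref{ass:info}, (i) implies $\Anch(c,G)<\infty$. Consequently Theorem~\ref{thm:main} holds without UI2 when $G(J)\gtrsim J$.
\item[(b)] There is a scalar model with Lipschitz population gradients, interior latent and Bayes optima, and $q_n\gtrsim1/n$, in which $(c,G)$ is attainable if and only if $\Anch(c,G)<\infty$. In this model $(c_2,1)$ is attainable although $\Alloc(c_2,1)=\infty$.
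\item[(c)] If Assumption~\ref{ass:info} fails, some pair with $\Anch(c,G)=\infty$ is attainable.
\end{enumerate}
\end{theorem}
The model in (b) meets every hypothesis of~\cite{nguyen} except UI2. By (c), under Assumptions~\ref{ass:curv}, \ref{ass:wit} and~\ref{ass:ui}, the characterization holds for all pairs if and only if Assumption~\ref{ass:info} holds.

\paragraph{Proof route.}
Sections~\ref{sec:motion} and~\ref{sec:necessity} prove (i)$\Rightarrow$(ii), and Section~\ref{sec:sufficiency} proves (ii)$\Rightarrow$(iii). The remaining implication is immediate. Each step records the assumptions it uses, which together with Proposition~\ref{prop:single}(b) gives Theorem~\ref{thm:sharp}(a). Part (b) is proved in Section~\ref{sec:counter} and part (c) in Appendix~\ref{app:info}.

\section{Feasibility thresholds and revision complexity}\label{sec:consequences}
\subsection{A series criterion for fast profiles}
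Put $\ell(J)=\log_2(2+G(J)/J)$, so that $\ell\ge1$.

\begin{proposition}[Reduction to one test]\label{prop:single}
\leavevmode
\begin{enumerate}
\item[(a)] If $G(J)=O(J)$, then $\Alloc(c,G)<\infty$ implies $\Anch(c,G)<\infty$.
\item[(b)] If $G(J)\gtrsim J$, then $\Anch(c,G)<\infty$ implies $\Alloc(c,G)<\infty$.
\item[(c)] If $G(J)=O(2^{\gamma J})$ for some $\gamma\in(0,1)$, then $\nu(J)\asymp\sum_{i\le J}1/\ell(i)$, and
\[
 \Anch(c,G)<\infty\quad\Longleftrightarrow\quad
 \sum_{i\ge1}\frac{c(2^{-i})}{\log(2+G(i)/i)}<\infty .
\]
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:anchors}. By (a), the Dini criteria that~\cite{nguyen} derives from the allocation program remain valid for nonsmooth risks and boundary optima. By (b) and (c), a single series decides every target between $\log T$ and $T^\gamma$, however irregular it is.

\subsection{Revision complexity}
\begin{theorem}[Optimal number of revisions]\label{thm:revisions}
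Under Assumptions~\ref{ass:curv}--\ref{ass:info}, every policy with $\EE_{2^J}(A)=O(G(J))$ satisfies $1+\E N_A(2^J)\gtrsim\nu(J)$. If $G(J)\gtrsim J$, there is a checkpoint policy, with checkpoints depending only on $G$, for which
\[
 \EE_{2^J}(A)=O(G(J)),\qquad N_A(2^J)\le2\nu(J)\quad\text{on every path}.
\]
This policy has all moments of $V_c(A)$ finite for every $c$ such that $(c,G)$ is attainable.
\end{theorem}
The two bounds are proved in Sections~\ref{sec:necessity} and~\ref{sec:sufficiency}. Table~\ref{tab:rates} lists examples, all outside the range of~\cite{nguyen}. The first four rows follow from Proposition~\ref{prop:single}, and Appendix~\ref{app:anchors} checks the last. All polynomial targets $T^\gamma$ with $0<\gamma<1$ admit the same charges.

\begin{table}[H]
\centering
\caption{Attainability and optimal revision order. Here $w_0=1$, $w_{k+1}=2^{w_k}$, and $\log^*T=\#\{k:w_k\le T\}$.}\label{tab:rates}
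\begin{tabular}{@{}llll@{}}
\toprule
Order of excess & Attainable if and only if & For $c_\alpha$ & Revisions\\
\midrule
$\log T$ & $\sum_id_i<\infty$ & $\alpha>1$ & $\log T$\\
$(\log T)^r$, $r>1$ & $\sum_id_i/\log(i+1)<\infty$ & $\alpha>1$ & $\log T/\log\log T$\\
$\exp((\log T)^s)$, $0<s<1$ & $\sum_id_i/i^s<\infty$ & $\alpha+s>1$ & $(\log T)^{1-s}$\\
$T^\gamma$, $0<\gamma<1$ & $\sum_id_i/i<\infty$ & $\alpha>0$ & $\log\log T$\\
$T/\log T$ & $\sum_kc(1/w_k)<\infty$ & $\alpha>0$ & $\log^*T$\\
\bottomrule
\end{tabular}
\end{table}

\section{Verification of assumptions and model examples}\label{sec:models}
\subsection{A local criterion without a smooth action map}
Constraints and penalties can make $\theta\mapsto b_\theta$ nondifferentiable. The following variant of the score criterion in~\cite[Section~4.1]{nguyen} places the derivative on a test function.

\begin{proposition}[Nonconstant optima carry information]\label{prop:score}
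Let Assumptions~\ref{ass:curv} and~\ref{ass:wit} hold with a Euclidean parameter. Suppose that on an open ball $U$ the prior has a positive continuous density $\varpi$, and that $P_\theta$ has a positive jointly measurable density $p_\theta(z)$, relative to a common $\sigma$-finite measure, which is $C^1$ in $\theta$. Suppose that the score $\nabla_\theta\log p_\theta$ is centered and has a locally bounded second moment on $U$. If $b_\theta$ is not almost everywhere constant on $U$, then $q_n\gtrsim1/n$, and Assumption~\ref{ass:info} holds.
\end{proposition}
\begin{proof}
The distributional gradient of $b_\theta$ on $U$ is nonzero. Hence $v=\int b_\theta\,\partial_i\varphi(\theta)\,\dd\theta\ne0$ for some coordinate $i$ and some $\varphi\in C_c^\infty(U)$. Define
\[
 S_n=\frac1{\varpi(\theta)}\Big\{\partial_i\varphi(\theta)+\varphi(\theta)\sum_{t\le n}\partial_i\log p_\theta(Z_t)\Big\}
\]
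on $U$, and $S_n=0$ elsewhere. Since the score is centered, $\E S_n^2\le Cn$ and $\E[S_nb_\theta]=v$. For fixed data, $S_n\varpi\prod_tp_\theta=\partial_i(\varphi\prod_tp_\theta)$ integrates to zero over $U$, so $\E[S_n\mid\G_n]=0$. Therefore $v=\E[S_n(b_\theta-\E[b_\theta\mid\G_n])]$, and $\norm v^2\le Cnq_n$.
\end{proof}

\subsection{Constrained and penalized logistic decisions}
Let $Z=(X,Y)$, where the law of $X$ does not depend on $\theta$, $\E\norm X^2<\infty$ and $\E XX^\top\succ0$. Given $X$ and $\theta$, let $Y$ be Bernoulli with mean $\sigma(X^\top\theta)$, where $\sigma$ is the logistic function. Let the prior have a positive continuous density on $\R^d$. For any $K$ as above and any convex $\Psi:\R^d\to\R$, take
\[
 f_{(x,y)}(w)=\log(1+e^{x^\top w})-yx^\top w+\Psi(w).
\]
The Hessian $\E[\sigma'(X^\top w)XX^\top]$ of the smooth part is continuous and positive definite, and $|f|\le C(1+\norm X)$ on $K$. This gives Assumption~\ref{ass:curv}. As witness, use $x\{\sigma(x^\top w)-y\}$ plus the least-norm subgradient of $\Psi$ at $w$. Its norm is at most $\norm x+C$, which gives Assumptions~\ref{ass:wit} and~\ref{ass:ui}. The score $X\{Y-\sigma(X^\top\theta)\}$ is centered and has norm at most $\norm X$.

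By Proposition~\ref{prop:score}, either $b_\theta$ is almost surely constant, and no revision is ever needed, or Theorem~\ref{thm:main} applies. This covers lasso penalties and simplex constraints. Already when $\Psi=0$ and $K$ has an interior point, every $\theta\notin K$ gives a boundary optimum with nonzero gradient, a case excluded in~\cite{nguyen}.

\subsection{A model in which second moments do not suffice}\label{sec:counter}
In the following model, information arrives in about one jump per epoch. The risk is designed so that its gradient at $w$ depends on $\theta$ only to a precision comparable with $|w-b_\theta|$. This keeps the second moment of the witness bounded.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
\emph{The experiment.} Let $\theta=(\theta_1,\theta_2,\ldots)$ consist of independent uniform signs. An observation is $Z=(D,\theta_1,\ldots,\theta_D)$, where the depth $D$ is independent of $\theta$ and $\Pp(D\ge k)=16^{-k}$ for $k\ge0$. Let $K=[-1/2,1/2]$ and $\chi(x)=\min\{1,(2-|x|/2)_+\}$. For $0\le k\le\infty$, put
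\[
 m_k=\sum_{i\le k}\theta_i4^{-i},\qquad
 h_k(w)=w-\sum_{i\le k}\theta_i4^{-i}\chi\big(4^i(w-m_{i-1})\big).
\]
The $i$th summand in $h_k$ is $\frac12$-Lipschitz. It vanishes outside $U_i=\{|w-m_{i-1}|<4^{1-i}\}$ and equals $\theta_i4^{-i}$ on $U_i'=\{|w-m_{i-1}|\le2\cdot4^{-i}\}$. Because $U_{i+1}\subset U_i'\subset U_i$, different summands vary on disjoint sets. All difference quotients of $h_k$, including those of $h_\infty$, thus lie in $[1/2,3/2]$. Moreover $m_k\in U_{i+1}$ for every finite $i\le k$, so $h_k(m_k)=0$.

\emph{The witness.} Let $k(w)=\min\{k\ge0:w\notin U_{k+1}\}$, which is at least one on $K$. Define
\[
 \xi_Z(w)=16^{k(w)}h_{k(w)}(w)\quad\text{if }k(w)\le D,\qquad \xi_Z(w)=0\quad\text{otherwise}.
\]
This is a function of $(Z,w)$, since $U_{k+1}$ and $h_k$ involve only $\theta_1,\ldots,\theta_k$. If $k(w)=\infty$, then $w=m_\infty$ and $\xi_Z(w)=0=h_\infty(w)$. If $k=k(w)$ is finite, then $h_k(w)=h_\infty(w)$ and $w\in U_k$. Hence $|w-m_\infty|\le\frac43\cdot4^{1-k}$ and $|h_\infty(w)|\le8\cdot4^{-k}$. In both cases
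\[
 \E_\theta\xi_Z(w)=h_\infty(w),\qquad \E_\theta\xi_Z(w)^2\le64.
\]
Take $f_z(w)=\int_0^w\xi_z(x)\,\dd x$, with integrable envelope $\int_K|\xi_z(x)|\,\dd x$. Then $R_\theta'=h_\infty$. So $R_\theta$ is smooth and strongly convex, and $b_\theta=m_\infty\in[-1/3,1/3]$.

\emph{The Bayes actions.} Let $D_n^*$ be the largest of the first $n$ depths, with $D_0^*=0$. Given the data, the signs beyond $D_n^*$ remain independent and uniform. Thus $r_n'=h_{D_n^*}$, and $B_n=m_{D_n^*}$ is interior. If $k$ is the least integer with $16^k\ge2n$, then $\Pp(D_n^*<k)\ge1/2$. Consequently
\[
 q_n=\tfrac1{15}\E16^{-D_n^*}\ge1/(60n).
\]

\emph{Attainability.} The Bayes action leaves each depth $k$ at most once, by a jump of length at most $4^{-k}/3$. Issuing $B_n$ at every count therefore has zero excess and charge at most $\sum_{k\ge0}d_{2k+1}$ on every path. This already attains $(c_2,1)$.

For a general pair, $\Anch<\infty$ is necessary by part (a). For sufficiency, use the schedule of Section~\ref{sec:sufficiency}, but make every count in a unit gap a checkpoint. Those epochs then carry no excess, so $\EE_{2^J}=O(G(J))$ without an allocation. A change $B_t\ne B_{t-1}$ requires the $t$th depth to be a strict record, which has probability at most $1/t$. So the expected number of nonzero jumps leaving the checkpoints of any epoch $j$ is at most one. By \eqref{eq:energy} and Markov's inequality, their expected charge is at most
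\[
 d_{\lceil j/4\rceil}+c(1)4^{\lceil j/4\rceil}g_{2^j}/\kappa\le d_{\lceil j/4\rceil}+C2^{-j/2}.
\]
By \eqref{eq:anchor-cost}, this is summable over the epochs that contain a checkpoint.
\end{proof}

\section{Proof of the characterization}\label{sec:proof}
We use two statistical lemmas, proved in Appendix~\ref{app:stat}, and one deterministic lemma, proved in Appendix~\ref{app:anchors}.

\begin{lemma}[Informative epochs]\label{lem:informative}
Under Assumptions~\ref{ass:curv}--\ref{ass:info}, there are $\delta,p>0$ and a set of epochs of positive lower density, called \emph{informative}, such that
\[
 \Pp\{\norm{X-b_\theta}\ge2\delta\,2^{-j/2}\}\ge p
\]
for every informative $j$ and every $\F_{2^{j+1}}$-measurable action $X$.
\end{lemma}

\begin{lemma}[Optimization on a small set]\label{lem:cell}
Under Assumptions~\ref{ass:curv} and~\ref{ass:wit}, let $K'\subset K$ be nonempty, closed and convex, with diameter at most $\rho>0$. From $N$ observations one can compute $y\in K'$ such that, for all $\theta\in\Theta_0$,
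\[
 \E_\theta\exp\Big(\frac{\sqrt N}{3\rho}\big\{R_\theta(y)-\min_{K'}R_\theta\big\}\Big)\le e^2.
\]
\end{lemma}

\begin{lemma}[Anchor counts]\label{lem:anchors}
Fix an integer $\Lambda\ge2$. For all $J\in\N$:
\begin{enumerate}
\item[(a)] The interval $[J,\Lambda J]$ contains at most $1+C_\Lambda J/\ell(J)$ anchors.
\item[(b)] $J/\ell(J)\le6\{1+\nu(J)-\nu(J/2)\}$.
\item[(c)] $\nu(\Lambda J)\le C_\Lambda\nu(J)$.
\item[(d)] For $\eps>0$, let $E_\eps=\{i:G(i)\ge\eps i\}$ and $a_i^\circ=\sqrt{G(i)/i}$. Then
\[
 \sum_{i\in E_\eps,\,i\le J}a_i^\circ\le2G(J)/\sqrt\eps,\qquad
 \sum_{i\in E_\eps}d_i/a_i^\circ\le C_\eps\,\Anch(c,G).
\]
\end{enumerate}
\end{lemma}
Since $d_i$ is nonnegative and nonincreasing, summation by parts also gives, for nonnegative sequences,
\begin{equation}\label{eq:abel}
 \sum_{i\le J}x_i\le\sum_{i\le J}y_i\ \text{ for all }J
 \quad\Longrightarrow\quad\sum_ix_id_i\le\sum_iy_id_i.
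\end{equation}

\subsection{Exchangeability forces benchmark motion}\label{sec:motion}
\begin{proposition}[Motion on short windows]\label{prop:motion}
Under Assumptions~\ref{ass:curv}--\ref{ass:ui}, there is $\alpha_0\in(0,1)$ with the following property. Let $j$ be a sufficiently large informative epoch, let $N=2^{j-1}$, and let $3N\le n<4N$ and $1\le h\le N$. If $\E\norm{B_n-B_{n-h}}^2\le2h/(\kappa N)^2$, then
\[
 \Pp\{\norm{B_n-B_{n-h}}\ge\alpha_0\sqrt h/N\}\ge\alpha_0.
\]
\end{proposition}
\begin{proof}
\emph{Constants.} Fix $R_0\ge1$ with $2/(\kappa R_0)^2\le p/4$, and put $\gamma_0=\kappa\delta^2/8$. For $0<\eps\le\min\{1,\delta/6\}$, let $\lambda=1/(12\eps)$. The centered ball of radius $R_0$ contains an $\eps$-net $v_1,\ldots,v_M$ with $M\le(3R_0/\eps)^d$. Since $e^{-\lambda\gamma_0}$ decays faster than every power of $\eps$, we can fix $\eps$ so that
\begin{equation}\label{eq:constants}
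 e^{2-\lambda\gamma_0}\le\frac p4,\qquad
 \frac{e^{4-\lambda\gamma_0}}{\lambda\gamma_0}\le\beta:=\frac p{4M^2}.
\end{equation}
No constant or threshold below depends on $j$, $n$ or $h$.

\emph{A dominated cell.} Define the $\G_N$-measurable centers, cells and cutoff functions
\begin{gather*}
 x_i=\Proj_K(B_N+v_i/\sqrt N),\qquad
 K_i=\{w\in K:\norm{w-x_i}\le2\eps/\sqrt N\},\\
 \phi_i(w)=\min\{1,(2-\sqrt N\norm{w-x_i}/\eps)_+\}.
\end{gather*}
Projection is nonexpansive. Hence every $w\in K$ within $R_0/\sqrt N$ of $B_N$ is within $\eps/\sqrt N$ of a center, and all cells lie within $3R_0/\sqrt N$ of $B_N$. Apply Lemma~\ref{lem:cell} to each cell, using the observations in $(N,2N]$ and $\rho=4\eps/\sqrt N$. We obtain $\G_{2N}$-measurable points $y_i\in K_i$ with
\begin{equation}\label{eq:pilot}
 \Delta_i:=N\{R_\theta(y_i)-\min_{K_i}R_\theta\}\ge0,\qquad
 \E[e^{\lambda\Delta_i}\mid\theta,\G_N]\le e^2.
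\end{equation}
Put $\gamma_{il}=N\{\min_{K_i}R_\theta-R_\theta(y_l)\}$. It is positive when $y_l$ is better than every action in cell $i$.

Let $l_*$ be the first index of a center nearest to $b_\theta$. It is measurable with respect to $\sigma(\theta)\vee\G_N$. Consider the event
\[
 \norm{B_n-b_\theta}\ge\frac\delta{\sqrt N},\qquad
 \max\{\norm{B_n-B_N},\norm{b_\theta-B_N}\}\le\frac{R_0}{\sqrt N},\qquad
 \Delta_{l_*}\le\gamma_0.
\]
The first condition has probability at least $p$ by Lemma~\ref{lem:informative}. Both distances in the second have mean square at most $g_N/\kappa\le1/(\kappa^2N)$, so it fails with probability at most $p/4$. The third fails with probability at most $p/4$ by \eqref{eq:constants} and \eqref{eq:pilot}. The event thus has probability at least $p/2$.

On this event $b_\theta\in K_{l_*}$, so $N\{R_\theta(y_{l_*})-R_\theta(b_\theta)\}\le\gamma_0$. Also $\norm{B_n-x_i}\le\eps/\sqrt N$ for some $i$. Then $\phi_i(B_n)=1$, and $K_i$ is at distance at least $(\delta-3\eps)/\sqrt N\ge\delta/(2\sqrt N)$ from $b_\theta$. Quadratic growth gives $\gamma_{il_*}\ge2\gamma_0-\gamma_0=\gamma_0$. By the pigeonhole principle there is a deterministic pair $(i,l)$ such that
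\begin{equation}\label{eq:untilted}
 \E F_n\ge2\beta,\qquad\text{where }\gamma=\gamma_{il},\quad F_t=\ind_{\{\gamma\ge\gamma_0\}}\phi_i(B_t).
\end{equation}

\emph{A weight that expels the Bayes action.} Write $\E_*=\E[\,\cdot\mid\theta,\G_{2N}]$ and $\Test=(n-N,n]$. Under $\E_*$, the $N$ observations indexed by $\Test$ are iid. For $t\in\Test$, set
\[
 Y_t=\lambda\int_0^1\ip{\xi_{Z_t}(y_l+s(y_i-y_l))}{y_i-y_l}\,\dd s.
\]
The integral converges absolutely almost surely. A Lipschitz convex function on a segment is the integral of any selection of its subgradients. Therefore $N\E_*Y_t=\lambda(\gamma+\Delta_i)$.

Let $U_t$ be the average of $\norm{\xi_{Z_t}}$ along this segment, and let $C_1=6\lambda R_0$, so that $|Y_t|\le C_1U_t/\sqrt N$. Jensen's inequality gives $\E_*U_t^2\le1$ and
\[
 \E_*[U_t^2\ind_{\{U_t>2r\}}]\le4\E_*(U_t-r)_+^2\le4\tau(r).
\]
With $\omega(R)=4C_1^2\tau(R/(2C_1))$, which tends to zero, it follows that
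\begin{equation}\label{eq:tails}
 \E_*Y_t^2\le C_1^2/N,\qquad
 \E_*[Y_t^2\ind_{\{|Y_t|>R/\sqrt N\}}]\le\omega(R)/N.
\end{equation}
Define
\[
 u_t=Y_t\ind_{\{|Y_t|\le1/2\}},\qquad \bar u=\E_*u_t,\qquad
 W=\prod_{t\in\Test}(1+u_t),\qquad L=\frac W{(1+\bar u)^N}.
\]
By \eqref{eq:tails}, $|N\bar u-\lambda(\gamma+\Delta_i)|\le2\omega(\sqrt N/2)\le1$ for large $N$. Hence, for large $N$,
\begin{equation}\label{eq:weight-mean}
 \E_*W=(1+\bar u)^N\le e^{1+\lambda\gamma+\lambda\Delta_i},\qquad
 (1+\bar u)^N\ge e^{\lambda\gamma_0-2}\ \text{ on }\{\gamma\ge\gamma_0\}.
\end{equation}
The variable $\phi_i(B_n)W$ is bounded, nonnegative and $\G_n$-measurable, and it vanishes unless $B_n\in K_i$. Optimality of $B_n$ gives
\[
 \E[\phi_i(B_n)W\gamma]\le N\E[\phi_i(B_n)W\{R_\theta(B_n)-R_\theta(y_l)\}]
 =N\E[\phi_i(B_n)W\{r_n(B_n)-r_n(y_l)\}]\le0.
\]
Write $\gamma=\gamma_+-\gamma_-$ and note that $\gamma_-e^{\lambda\gamma}\le1/(e\lambda)$. By \eqref{eq:weight-mean} and \eqref{eq:pilot},
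\[
 \gamma_0e^{\lambda\gamma_0-2}\,\E[F_nL]\le\E[\phi_i(B_n)W\gamma_+]\le\E[W\gamma_-]
 \le\lambda^{-1}\E e^{\lambda\Delta_i}\le e^2/\lambda.
\]
Thus $\E[F_nL]\le\beta$ by \eqref{eq:constants}. Together with \eqref{eq:untilted}, this gives
\begin{equation}\label{eq:sensitivity}
 |\E[F_n(L-1)]|\ge\beta.
\end{equation}

\emph{Passing to a short window.} We have $L=\prod_{t\in\Test}(1+\psi_t)$ with $\psi_t=(u_t-\bar u)/(1+\bar u)$. These variables satisfy
\[
 \E_*\psi_t=0,\qquad|\psi_t|\le2,\qquad\sigma_*^2:=\E_*\psi_t^2\le4C_1^2/N.
\]
Differentiating $\prod_t(1+s\psi_t)$ in $s$ yields
\[
 L-1=\int_0^1\sum_{t\in\Test}\psi_t\prod_{t'\in\Test\setminus\{t\}}(1+s\psi_{t'})\,\dd s.
\]
Permuting the observations in $\Test$ preserves the joint law of the state and the data, and it preserves $\G_n$. It therefore leaves the posterior, $B_n$ and $F_n$ unchanged almost surely. So each $t\in\Test$ contributes equally to $\E[F_n(L-1)]$.

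For a sequence $\varphi_t$ obtained by applying one $\E_*$-centered function to each $Z_t$, define
\[
 T_s(\varphi)=\sqrt{N/h}\sum_{n-h<t\le n}\varphi_t\prod_{t'\in\Test\setminus\{t\}}(1+s\psi_{t'}).
\]
Since $F_{n-h}$ does not involve $Z_t$ for $t>n-h$, we have $\E[F_{n-h}T_s(\psi)]=0$. Hence
\[
 \E[F_n(L-1)]=\sqrt{N/h}\int_0^1\E[(F_n-F_{n-h})T_s(\psi)]\,\dd s.
\]
The cutoff $\phi_i$ is $(\sqrt N/\eps)$-Lipschitz. With $X=N\norm{B_n-B_{n-h}}/\sqrt h$, inequality \eqref{eq:sensitivity} now gives
\begin{equation}\label{eq:correlation}
 \beta\eps\le\int_0^1\E[X\,|T_s(\psi)|]\,\dd s.
\end{equation}

\emph{Positive-probability motion.} For $R\ge1$, split $\psi=\psi'+\psi''$, where $\psi_t'$ is the centered version of $u_t\ind_{\{|u_t|\le R/\sqrt N\}}/(1+\bar u)$. Then $|\psi_t'|\le4R/\sqrt N$ and $\E_*(\psi_t'')^2\le4\omega(R)/N$. Expanding the square and using conditional independence,
\begin{equation}\label{eq:second}
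 \E_*T_s(\psi'')^2\le\frac Nh\,e^{N\sigma_*^2}\big\{h\E_*(\psi_t'')^2+h^2(\E_*\psi_t''\psi_t)^2\big\}\le C\omega(R),
\end{equation}
where the last step uses Cauchy--Schwarz and $h\le N$. Here $C$ does not depend on $R$.

Next expand $T_s(\psi')^4$ over quadruples of indices in $(n-h,n]$. The expectation of each term factors over $t\in\Test$. An index occurring $k$ times in the quadruple contributes $\mu_k=\E_*[(\psi_t')^k(1+s\psi_t)^{4-k}]$. Centering and boundedness give
\[
 0\le\mu_0\le1+18\sigma_*^2,\qquad
 |\mu_1|\le13\,\E_*|\psi_t'\psi_t|\le C_R/N,\qquad
 |\mu_k|\le C_RN^{-k/2}\quad(2\le k\le4).
\]
Since $1\le h\le N$, we get $h|\mu_k|\le C_R(h/N)^{k/2}$ for $1\le k\le4$. Group the quadruples by their pattern of coincidences. Each distinct index has at most $h$ possible values, the multiplicities add up to four, and the factors $\mu_0$ have a bounded product. Each pattern therefore contributes at most $C_R(h/N)^2$ before normalization, and
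\begin{equation}\label{eq:fourth}
 \E_*T_s(\psi')^4\le C_R.
\end{equation}

By hypothesis, $\norm X_{L^2}\le\sqrt2/\kappa$. H\"older's inequality and \eqref{eq:correlation}--\eqref{eq:fourth} give
\[
 \beta\eps\le C\sqrt{\omega(R)}+C_R\norm X_{L^{4/3}}.
\]
Fix $R$ so that the first term is at most $\beta\eps/2$. Then $\norm X_{L^{4/3}}\ge2\alpha_1$ for a constant $\alpha_1>0$. On the other hand,
\[
 \norm X_{L^{4/3}}\le\alpha_1+\norm X_{L^2}\,\Pp(X>\alpha_1)^{1/4}.
\]
Thus $\Pp(X>\alpha_1)\ge(\kappa\alpha_1)^4/4$. Take $\alpha_0=\min\{1/2,\alpha_1,(\kappa\alpha_1)^4/4\}$.
\end{proof}

\subsection{Necessity: from forced revisions to the two tests}\label{sec:necessity}
Let Assumptions~\ref{ass:curv}--\ref{ass:info} hold, and fix a policy satisfying the excess bound in \eqref{eq:attain}. Let $Q_j=\EE_{2^{j+1}}(A)-\EE_{2^j}(A)$ be its excess in epoch $j$. Call the revision at count $t$ \emph{visible} if $\norm{A_t-A_{t-1}}\ge t^{-2}$, and let $s_j$ be the expected number of visible revisions in $(2^j,2^{j+1}]$. For $j\ge1$, each of them costs at least $d_{2j+2}\ge d_{4j}$. Hence
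\begin{equation}\label{eq:visible-cost}
 \sum_{j\ge1}s_jd_{4j}\le\E V_c(A).
\end{equation}

\begin{lemma}[Forced revisions]\label{lem:forced}
There is $\eta>0$, depending only on the model, such that the following hold for all sufficiently large informative $j$.
\begin{enumerate}
\item[(a)] If $l\ge j$ and $(1+Q_l)2^{j-l}\le\eta$, then $s_j+\cdots+s_l\ge\eta$.
\item[(b)] Under UI2, if $Q_j\le\eta$, then $s_j\ge\eta/(Q_j+2^{-j})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Some count $m$ in epoch $l$ has expected excess at most $2^{-l}Q_l$. By quadratic growth and \eqref{eq:rate},
\[
 \kappa\E\norm{A_m-b_\theta}^2\le g_m+2^{-l}Q_l\le2^{-l}(\kappa^{-1}+Q_l).
\]
For small $\eta$, Markov's inequality gives $\Pp\{\norm{A_m-b_\theta}>\delta2^{-j/2}\}\le p/2$. Apply Lemma~\ref{lem:informative} to $A_{2^j}$. With probability at least $p/2$,
\[
 \norm{A_m-A_{2^j}}\ge\delta2^{-j/2}>2^{-j}\ge\sum_{t>2^j}t^{-2}.
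\]
On that event, some revision in $(2^j,m]$ is visible.

(b) Put $N=2^{j-1}$ and $h=1+\lfloor256NQ_j/(\kappa\alpha_0^3)\rfloor$. For small $\eta$ we have $h\le N$. With $e_n=\E\norm{A_n-B_n}^2$, relations \eqref{eq:energy} and \eqref{eq:rate} and quadratic growth give
\[
 \sum_{n=3N}^{4N-1}\E\norm{B_n-B_{n-h}}^2\le\frac{hg_{2N}}\kappa\le\frac h{2\kappa^2N},\qquad
 \sum_{n=3N}^{4N-1}(e_n+e_{n-h})\le\frac{2Q_j}\kappa.
\]
So at least $N/2$ of these counts $n$ satisfy both the hypothesis of Proposition~\ref{prop:motion} and $e_n+e_{n-h}\le8Q_j/(\kappa N)$. Fix such an $n$. The probability that $\norm{A_t-B_t}>\alpha_0\sqrt h/(4N)$ at $t=n$ or at $t=n-h$ is at most $128NQ_j/(\kappa\alpha_0^2h)\le\alpha_0/2$. Therefore
\[
 \Pp\{\norm{A_n-A_{n-h}}\ge\alpha_0\sqrt h/(2N)\}\ge\alpha_0/2.
\]
On this event some step in $(n-h,n]$ has length at least $\alpha_0N^{-3/2}/2$, and is visible when $N$ is large. Each step belongs to at most $h$ windows. Hence $s_j\ge\alpha_0N/(4h)\gtrsim1/(Q_j+2^{-j})$.
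\end{proof}

Group the epochs into blocks $I_k=[J_k,J_{k+1})$, where $J_k=\Lambda^k$. By positive lower density, we can fix an integer $\Lambda\ge4$ such that $I_k$ contains at least $J_k$ informative epochs for all large $k$. Put $\sigma_k=\sum_{j\in I_k}s_j$.

\paragraph{The anchor series.}
This part does not use UI2. We first prove the counting bound
\begin{equation}\label{eq:count}
 \nu(J)\le C+C\sum_{1\le j<J}s_j\qquad(J\ge1).
\end{equation}
Let $n_k$ be the number of anchors in $I_k$, and let $x_k=J_k/\ell(J_k)$. Lemma~\ref{lem:anchors}(a) gives $n_k\le1+Cx_k$. We treat large and bounded values of $x_k$ separately.

\emph{Blocks with large $x_k$.} The epochs below $J_{k+1}$ have total excess at most $C_AG(J_{k+1})$. So all but at most $J_k/4$ of them satisfy $Q_l\le4C_AG(J_{k+1})/J_k$, and hence
\begin{equation}\label{eq:typical}
 1+Q_l\le(1+4\Lambda C_A)\,2^{\ell(J_{k+1})}.
\end{equation}
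Fix $r_0\in\N$ with $(1+4\Lambda C_A)2^{-r_0}\le\eta$, and put $r=\lceil\ell(J_{k+1})\rceil+r_0$. Then $r+1\le(r_0+2)\ell(J_{k+1})$. If $x_{k+1}\ge x_*:=4\Lambda(r_0+2)$, then $r\le J_k/4$. In that case, for large $k$, at least $J_k/2$ informative $j\in I_k$ are such that $l=j+r$ lies in $I_k$ and satisfies \eqref{eq:typical}. Lemma~\ref{lem:forced}(a) applies to each range $[j,j+r]$, and an epoch lies in at most $r+1$ of these ranges. Thus $(r+1)\sigma_k\ge\eta J_k/2$. After shifting the index, we obtain
\begin{equation}\label{eq:many}
 n_k\le C\sigma_{k-1}\qquad\text{for all large $k$ with }x_k\ge x_*.
\end{equation}

\emph{Blocks with bounded $x_k$.} If $x_k<x_*$, then $n_k\le1+Cx_*$. It is therefore enough to count the blocks that contain an anchor. List the indices of all such blocks as $k_1<k_2<\cdots$. Suppose that $k_i$ is large and that $k_{i+1}$ exists. Let $j'$ be the last anchor in $I_{k_i}$, so that $J=\Phi(j')\in I_{k_{i+1}}$. Choose an informative $j\in I_{k_i-2}$ and put $l=J-1$. Since $j\le j'/2$, definition \eqref{eq:successor} gives
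\[
 (1+Q_l)2^{j-l}\le(1+C_A)G(J)2^{j-J+1}\le2(1+C_A)\,j'2^{-j'/2}\le\eta.
\]
Lemma~\ref{lem:forced}(a) yields $\sum_{k=k_i-2}^{k_{i+1}}\sigma_k\ge\eta$. Each $k$ belongs to at most four of these ranges. Hence
\begin{equation}\label{eq:few}
 \#\{i:k_i\le m\}\le C+C\sum_{k\le m}\sigma_k.
\end{equation}

Together, \eqref{eq:many} and \eqref{eq:few} give $\sum_{k\le m}n_k\le C+C\sum_{k\le m}\sigma_k$. If $J_{m+1}\le J<J_{m+2}$, Lemma~\ref{lem:anchors}(c) gives $\nu(J)\le C\nu(J_m)\le C\sum_{k\le m}n_k$. This proves \eqref{eq:count}. Since $\sum_{j<J}s_j\le1+\E N_A(2^J)$, it also proves the lower bound in Theorem~\ref{thm:revisions}.

A further use of Lemma~\ref{lem:anchors}(c) gives $\nu(J)\le C\nu(\lceil J/4\rceil)\le C+C\sum_{1\le j\le J/4}s_j$. By \eqref{eq:abel} and \eqref{eq:visible-cost},
\[
 \Anch(c,G)\le Cd_1+C\sum_{j\ge1}s_jd_{4j}\le Cd_1+C\,\E V_c(A).
\]
Thus $\Anch(c,G)<\infty$ for every attainable pair.

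\paragraph{The allocation.}
Now assume UI2 and $\E V_c(A)<\infty$. Put $H_k=\sum_{j\in I_k}(Q_j+2^{-j})$, so that
\begin{equation}\label{eq:block-budget}
 \sum_{k\le m}H_k\le(1+C_A)G(J_{m+1}).
\end{equation}
Let $a_i'=1$ for $i<J_2$, and $a_i'=H_k/J_k$ for $i\in I_{k+2}$ and $k\ge0$. Since $|I_{k+2}|\le\Lambda^3J_k$, inequality \eqref{eq:block-budget} gives $\sum_{i\le m}a_i'=O(G(m))$.

Suppose first that $k$ is large and $H_k\le\eta J_k/2$. At least $J_k/2$ informative $j\in I_k$ have $Q_j+2^{-j}\le2H_k/J_k\le\eta$. Lemma~\ref{lem:forced}(b) gives $\sigma_k\ge\eta J_k^2/(4H_k)$. Because $4j\le J_{k+2}$ on $I_k$,
\[
 \sum_{i\in I_{k+2}}\frac{d_i}{a_i'}\le\frac{\Lambda^3J_k^2}{H_k}\,d_{J_{k+2}}\le C\sum_{j\in I_k}s_jd_{4j}.
\]
By \eqref{eq:visible-cost}, these blocks have finite total cost.

If instead $H_k>\eta J_k/2$, then \eqref{eq:block-budget} shows that $I_{k+2}\subset E_\eps$, where $\eps=\eta/\{2\Lambda^3(1+C_A)\}$. Set $a_i=a_i'+a_i^\circ\ind_{\{i\in E_\eps\}}$. By Lemma~\ref{lem:anchors}(d), the prefix sums remain $O(G(m))$, and the indices in $E_\eps$ cost at most $C_\eps\Anch(c,G)<\infty$. Only finitely many indices are covered by neither case. Hence $\Alloc(c,G)<\infty$, and (i)$\Rightarrow$(ii) is proved.

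\subsection{Sufficiency: one schedule for both regimes}\label{sec:sufficiency}
Only Assumptions~\ref{ass:curv} and~\ref{ass:wit} are used here. The following lemma is the exceptional-jump argument of~\cite[Section~5.3]{nguyen}, stated so that whole epochs may be skipped.

\begin{lemma}[Charge of a checkpoint policy]\label{lem:charge}
Suppose that a checkpoint policy has $m_j\le j^2$ checkpoints in each epoch $j\ge1$, and that $\sum_jm_jd_{\lceil j/4\rceil}<\infty$. Then $\E[V_c(A)^q]<\infty$ for all $q>0$.
\end{lemma}
\begin{proof}
By \eqref{eq:energy} and \eqref{eq:rate}, the jump from a checkpoint in epoch $j$ to the next checkpoint, however late, has mean square at most $2^{-j}/\kappa^2$. It exceeds $2^{-\lceil j/4\rceil}$ with probability at most $4\cdot2^{-j/2}/\kappa^2$, and otherwise costs at most $d_{\lceil j/4\rceil}$. For $q\ge1$, Minkowski's inequality gives
\[
 \norm{V_c(A)}_{L^q}\le2c(1)+\sum_{j\ge1}m_jd_{\lceil j/4\rceil}+c(1)\sum_{j\ge1}j^2\big(4\cdot2^{-j/2}/\kappa^2\big)^{1/q}<\infty.
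\]
Smaller $q$ follow by Jensen's inequality.
\end{proof}

\paragraph{Schedule.}
Assume (ii). Take a feasible allocation of finite cost and add $i^{-2}$ to its $i$th term. The result satisfies
\[
 a_i\ge i^{-2},\qquad\sum_{i\le m}a_i\le3G(m),\qquad\sum_id_i/a_i<\infty.
\]
Place checkpoints at $0$ and at $2^{j_r}$ for every anchor $j_r$. Fill the gaps as follows.
\begin{itemize}
\item In a \emph{unit gap}, with $j_r=j$ and $j_{r+1}=j+1$, use the counts $2^j+\lfloor l2^j/k_j\rfloor$ for $0\le l<k_j$, where $k_j=\lceil1/a_{\lceil j/4\rceil}\rceil\le j^2$. Repeated counts are merged.
\item In a \emph{long gap}, with $2\le j_{r+1}-j_r<\infty$, add the single count $2^{\lfloor(j_r+j_{r+1})/2\rfloor}$.
\item After the last anchor, if there is one, add nothing.
\end{itemize}

\paragraph{Excess.}
By \eqref{eq:energy}, holding $B_s$ on $[s,t)$ produces excess
\begin{equation}\label{eq:hold}
 \sum_{s\le n<t}(g_s-g_n)\le(t-s-1)(g_s-g_t).
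\end{equation}
For $s\ge1$ this is at most $tg_s\le t/(\kappa s)$. Fix a horizon $2^J$. The counts $0$ and $1$ contribute at most $g_0\le1$.

In a unit gap at epoch $j$, consecutive checkpoints satisfy $t-s-1\le2^j/k_j$. The bounds \eqref{eq:hold} telescope to at most $2^jg_{2^j}/k_j\le a_{\lceil j/4\rceil}/\kappa$. The unit gaps before the horizon thus contribute at most $12G(J)/\kappa$.

Consider a long gap of length $\Delta=j_{r+1}-j_r$ with $j_{r+1}\le J$. Minimality in \eqref{eq:successor} gives
\[
 j_r2^{\Delta-1}\le G(j_{r+1}-1)\le G(J).
\]
Each half of the gap spans at most $(\Delta+1)/2$ epochs. Its two halves therefore contribute at most $2\cdot2^{(\Delta+1)/2}/\kappa\le(4/\kappa)\sqrt{G(J)/j_r}$. The anchors in question are distinct integers not exceeding $G(J)$, so these gaps contribute at most $8G(J)/\kappa$ in total.

Finally, at most one gap, possibly infinite, has $j_r<J<j_{r+1}$. Every count in it has expected excess at most $g_{2^{j_r}}$. Up to the horizon it contributes at most $2^{J-j_r}/\kappa\le G(J)/\kappa$, again by \eqref{eq:successor}. Altogether $\EE_{2^J}(A)\le1+21G(J)/\kappa$.

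\paragraph{Lifetime charge.}
The number of anchors with $\lceil j_r/4\rceil\le J$ is $\nu(4J)\le C\nu(J)$. By \eqref{eq:abel},
\begin{equation}\label{eq:anchor-cost}
 \sum_{j\ge1:\,m_j\ge1}d_{\lceil j/4\rceil}\le2\sum_{r:\,j_r<\infty}d_{\lceil j_r/4\rceil}\le C\,\Anch(c,G).
\end{equation}
Since $m_j\le1+1/a_{\lceil j/4\rceil}$, we obtain $\sum_jm_jd_{\lceil j/4\rceil}\le C\Anch(c,G)+4\sum_id_i/a_i<\infty$. Lemma~\ref{lem:charge} completes the proof of (ii)$\Rightarrow$(iii).

If $G(J)\gtrsim J$, take $k_j=1$ instead. The unit gaps then contribute at most $J/\kappa=O(G(J))$. The schedule depends only on $G$ and has at most $2\nu(J)$ positive checkpoints below $2^J$. By \eqref{eq:anchor-cost}, Lemma~\ref{lem:charge} applies whenever $\Anch(c,G)<\infty$. This proves the upper bound in Theorem~\ref{thm:revisions}.

\section{Discussion and limitations}
Under our assumptions, adaptive timing and randomization do not enlarge the attainable region at any growth rate of the excess. Kinks and active constraints do not enlarge it either, provided the Bayes policy itself has logarithmic risk.

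Without UI2, the attainable region lies between $\{\Alloc+\Anch<\infty\}$ and $\{\Anch<\infty\}$, and both extremes occur. We do not classify the models in between. The criterion decides finiteness and does not give the minimal expected charge. The constants in Proposition~\ref{prop:motion} depend on the dimension through the net, and the argument relies on exchangeable observations whose law does not depend on the actions.

The second question raised in~\cite{nguyen}, on computing checkpoints from finite allocation certificates, does not arise when $G(J)\gtrsim J$, because the recursion \eqref{eq:successor} then gives the schedule. We leave it open for other profiles.

\begin{thebibliography}{99}
\bibitem{cds} N.~Cesa-Bianchi, O.~Dekel and O.~Shamir. Online learning with switching costs and other adaptive adversaries. \emph{Advances in Neural Information Processing Systems}, 2013.
\bibitem{cheung} W.~C. Cheung, D.~Simchi-Levi and H.~Wang. Dynamic pricing and demand learning with limited price experimentation. \emph{Operations Research} 65, 2017.
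\bibitem{gao} Z.~Gao, Y.~Han, Z.~Ren and Z.~Zhou. Batched multi-armed bandits problem. \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.
\bibitem{hsu} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{Journal of Machine Learning Research} 17, 2016.
\bibitem{lsb} S.~Lacoste-Julien, M.~Schmidt and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem{nazin} A.~V. Nazin, A.~S. Nemirovsky, A.~B. Tsybakov and A.~B. Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. \emph{Automation and Remote Control} 80, 2019.
\bibitem{nguyen} V.~B. Nguyen. Prescribed Bayesian efficiency under lifetime adjustment costs. arXiv:2611.25311, 2026.
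\bibitem{perchet} V.~Perchet, P.~Rigollet, S.~Chassang and E.~Snowberg. Batched bandit problems. \emph{Annals of Statistics} 44, 2016.
\bibitem{rhee} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63, 2015.
\bibitem{russo} L.~Russo. On the critical percolation probabilities. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 56, 1981.
\bibitem{sherman} U.~Sherman and T.~Koren. Lazy OCO: online convex optimization on a switching budget. \emph{Conference on Learning Theory}, 2021. Revised version: arXiv:2102.03803.
\bibitem{slx} D.~Simchi-Levi and Y.~Xu. Phase transitions and cyclic phenomena in bandits with switching constraints. \emph{Advances in Neural Information Processing Systems}, 2019.
\bibitem{wsr} I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B} 86, 2024.
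\end{thebibliography}

\appendix
\section{Statistical foundations without smoothness}\label{app:stat}
Assumptions~\ref{ass:curv} and~\ref{ass:wit} hold throughout, with $M_2=1$. If $K'$ is closed and convex, $u\in K'$ and $x_{t+1}=\Proj_{K'}(x_t-\eta_tv_t)$, nonexpansiveness gives
\begin{equation}\label{eq:descent}
 \ip{v_t}{x_t-u}\le\frac{\norm{x_t-u}^2-\norm{x_{t+1}-u}^2}{2\eta_t}+\frac{\eta_t}2\norm{v_t}^2.
\end{equation}

\subsection{Risk bounds and informative epochs}
\begin{lemma}\label{lem:risk}
\leavevmode
\begin{enumerate}
\item[(a)] For $n\ge1$, some $\G_n$-measurable action $\widehat b_n$ has $\E_\theta R_\theta(\widehat b_n)-R_\theta(b_\theta)\le1/(\kappa n)$ on $\Theta_0$. In particular, $g_n\le1/(\kappa n)$.
\item[(b)] $g_{2n}\le\sqrt{q_n/n}$ for $n\ge1$.
\item[(c)] For each $v>0$ there is $p>0$ such that, whenever $n\ge5$ and $q_n\ge v/n$, every $\F_n$-measurable action $X$ has $\Pp\{\norm{X-b_\theta}\ge\frac12\sqrt{v/n}\}\ge p$.
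\end{enumerate}
\end{lemma}
\begin{proof}
(a) Compare the subgradient inequality with strong convexity at the point $w+s(u-w)$, and let $s\downarrow0$. This gives
\[
 R_\theta(w)-R_\theta(u)\le\ip{\zeta_\theta(w)}{w-u}-\kappa\norm{w-u}^2.
\]
Run the recursion on $K$ from a fixed point, with $v_t=\xi_{Z_t}(x_t)$ and $\eta_t=1/(\kappa(t+1))$. With $z_t=\E_\theta\norm{x_t-b_\theta}^2$, inequality \eqref{eq:descent} yields
\[
 t\,\E_\theta[R_\theta(x_t)-R_\theta(b_\theta)]\le\frac\kappa2\{t(t-1)z_t-t(t+1)z_{t+1}\}+\frac1{2\kappa}.
\]
Sum over $t\le n$, and let $\widehat b_n$ be the average of the $x_t$ with weights proportional to $t$. Convexity gives the first claim. The second follows because $\E R_\theta(B_n)\le\E R_\theta(\widehat b_n)$.

(b) Start the recursion at $\E[b_\theta\mid\G_n]\in K$, and run it on the next $n$ observations with a constant step $\eta$. By \eqref{eq:descent}, the plain average of the iterates has expected risk gap at most $q_n/(2\eta n)+\eta/2$. This bounds $g_{2n}$. Take the infimum over $\eta>0$.

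(c) Apply (a) to five disjoint blocks of $\lfloor n/5\rfloor$ observations. Given $\theta$, the five estimates are independent, and each is farther than $u$ from $b_\theta$ with probability at most $C/(nu^2)$. Let $\widetilde b$ be the first estimate that minimizes the radius of a ball, centered at that estimate, containing three of the five.

If three estimates are within $u$ of $b_\theta$, the minimal radius is at most $2u$. The selected ball contains one of those three, so $\norm{\widetilde b-b_\theta}\le3u$. Thus $\Pp\{\norm{\widetilde b-b_\theta}>3u\}\le C/(nu^2)^3$, and integration gives $\E\norm{\widetilde b-b_\theta}^4\le C/n^2$.

Let $\theta'$ be a posterior draw, conditionally independent of $\theta$ given $\F_n$, and put $Y=\norm{b_\theta-b_{\theta'}}^2$. Then $\E Y=2q_n$ and $\E Y^2\le16\E\norm{\widetilde b-b_\theta}^4\le C/n^2$. The Paley--Zygmund inequality gives $\Pp(Y\ge q_n)\ge v^2/C$. On that event, $X$ is at distance at least $\sqrt{q_n}/2$ from $b_\theta$ or from $b_{\theta'}$. These two alternatives have equal probability, which proves the claim.
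\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:informative}]
Since $g_n$ is nonincreasing, $\Risk_{2^J}\le1+\sum_{j<J}2^jg_{2^j}$. Each summand is at most $1/\kappa$. By Assumption~\ref{ass:info}, there is $v_1>0$ such that the set of $j\ge2$ with $2^{j+2}g_{2^{j+2}}\ge v_1$ has positive lower density. For such $j$ and $n=2^{j+1}$, Lemma~\ref{lem:risk}(b) gives $q_n\ge ng_{2n}^2\ge v_1^2/(4n)$. Apply Lemma~\ref{lem:risk}(c) and take $\delta=v_1/(8\sqrt2)$.
\end{proof}

\subsection{Exponential accuracy on a small set}
\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Run the recursion on $K'$ from any starting point, with step $\rho/\sqrt N$ and
\[
 v_t=\xi_{Z_t}(x_t)\ind_{\{\norm{\xi_{Z_t}(x_t)}\le\sqrt N\}}.
\]
Let $y$ be the average of $x_1,\ldots,x_N$, and let $u$ minimize $R_\theta$ on $K'$. Convexity gives $N\{R_\theta(y)-R_\theta(u)\}\le\sum_t\ip{\zeta_\theta(x_t)}{x_t-u}$. Use \eqref{eq:descent} and divide by $3\rho\sqrt N$ to obtain
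\[
 \frac{\sqrt N}{3\rho}\{R_\theta(y)-R_\theta(u)\}\le\frac16+\sum_{t\le N}X_t,\qquad
 X_t=\frac{\ip{\zeta_\theta(x_t)-v_t}{x_t-u}}{3\rho\sqrt N}+\frac{\norm{v_t}^2}{6N}.
\]
We have $|X_t|\le(2+3\norm{v_t})/(6\sqrt N)\le1$. Given $\theta$ and the past, truncation changes the mean of the witness by at most $N^{-1/2}$ in norm. So $X_t$ has conditional mean at most $1/(2N)$ and conditional second moment at most $1/N$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the conditional mean of $e^{X_t}$ is at most $1+3/(2N)$. Iterating gives the bound $e^{1/6+3/2}\le e^2$.
\end{proof}
In Proposition~\ref{prop:motion}, the recursion on each cell starts at its center. The output is then a measurable function of the center and the data, and the lemma applies conditionally on $\G_N$.

\section{Anchor counts and profile consequences}\label{app:anchors}
\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
The condition in \eqref{eq:successor} reads $2^{-J}G(J)<j2^{-j}$, and $j2^{-j}$ is nonincreasing on $\N$. Hence $\Phi$ is nondecreasing. If $\Phi(j)$ is finite, the interval $(j,\Phi(j)]$ therefore contains an anchor, namely the successor of the last anchor not exceeding $j$.

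(a) Let $j\in[J,\Lambda J]$ and suppose that $\Delta=\Phi(j)-j$ is finite. Then $G(J)<\Lambda J2^\Delta$ and $\Delta\ge1$. So $2^{\ell(J)}\le(1+\Lambda)2^\Delta$, and $\ell(J)\le C_\Lambda\Delta$. Consecutive anchors in the interval are thus at least $\ell(J)/C_\Lambda$ apart.

(b) Put $r=\lceil\ell(J)\rceil+1\le3\ell(J)$. If $J/2\le j\le J-r$, then $G(j+r)\le G(J)<J2^{\ell(J)}\le j2^r$. Hence $(j,j+r]$ contains an anchor. There are $\lfloor\lfloor J/2\rfloor/r\rfloor$ disjoint intervals of this form in $(J/2,J]$. It follows that $1+\nu(J)-\nu(J/2)\ge J/(2r)$.

(c) Combine (a) and (b) with $\nu(J)\ge1$.

(d) Every $i\in E_\eps$ with $i\le J$ satisfies $i\le G(J)/\eps$. The prefix sum is therefore at most $\sqrt{G(J)}\sum_{i\le G(J)/\eps}i^{-1/2}\le2G(J)/\sqrt\eps$.

An anchor $i\in E_\eps$ has $1/a_i^\circ\le\eps^{-1/2}$. If $i=j_r+u<j_{r+1}$ with $u\ge1$, then $G(i)\ge j_r2^u$ and $i\le j_r(1+u)$. Hence
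\[
 \sum_{i\in E_\eps\cap[j_r,j_{r+1})}\frac{d_i}{a_i^\circ}\le d_{j_r}\Big\{\eps^{-1/2}+\sum_{u\ge1}\sqrt{(1+u)2^{-u}}\Big\}.
\]
Sum over the anchors.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
(a) For a feasible allocation, Cauchy--Schwarz gives
\[
 \sum_{2^k\le i<2^{k+1}}\frac{d_i}{a_i}\ge\frac{4^kd_{2^{k+1}}}{G(2^{k+1})}\gtrsim2^kd_{2^{k+1}}.
\]
By Cauchy condensation, finite cost implies $\sum_id_i<\infty$, and hence $\Anch<\infty$.

(b) For some $\eps>0$ we have $E_\eps=\N$. Apply Lemma~\ref{lem:anchors}(d).

(c) Put $y_k=2^k/\ell(2^k)$. The growth condition gives $\ell(J)\le CJ$ and $\Phi(j)\le Cj$. Thus $y_k\gtrsim1$ and $\nu(2^m)\gtrsim m+1$. Summing Lemma~\ref{lem:anchors}(a) and (b) over dyadic intervals now gives $\nu(2^m)\asymp\sum_{k\le m}y_k$.

If $i\le i'\le2i$, then $G(i)/i\le2G(i')/i'$, so $\ell(i)\le2\ell(i')$. Consequently
\[
 y_{k+1}/4\le\sum_{2^k<i\le2^{k+1}}1/\ell(i)\le2y_k.
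\]
This proves $\nu(J)\asymp\sum_{i\le J}1/\ell(i)$ at powers of two, and Lemma~\ref{lem:anchors}(c) extends it to all $J$. The series criterion follows from \eqref{eq:abel}.
\end{proof}

For the last row of Table~\ref{tab:rates}, take $G(J)=2^J/J$. For large $j$ we have $\Phi(j)=\lfloor2^j/j\rfloor+1$, and so $\Phi(j)\le2^j\le\Phi(\Phi(j))$. Hence $\nu(J)\asymp\#\{k:w_k\le J\}$. By \eqref{eq:abel}, $\Anch$ is finite exactly when $\sum_kd_{w_k}=\sum_kc(1/w_{k+1})$ is finite.

\section{Necessity of logarithmic Bayes risk}\label{app:info}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
Take $G(J)=J$. Then $\Phi(j)=j+1$ for $j\ge2$ and $\Phi(1)$ is finite. So $\Anch(c,G)=\infty$ whenever $\sum_id_i=\infty$.

Failure of Assumption~\ref{ass:info} gives $\liminf_J\Risk_{2^J}/J=0$. Put $L_1=1$. For $k\ge2$, choose integers $L_k\ge2^kL_{k-1}$ with $\Risk_{2^{L_k}}\le4^{-k}L_k$, and set $l_k=\lceil2^{-k}L_k\rceil$. Then $l_{k+1}\ge L_k\ge2l_k$. In each interval $[l_k,L_k)$, keep only the epochs $l_k,l_k+k,l_k+2k,\ldots$. Keep all positive epochs outside these intervals. Place checkpoints at $0$ and at $2^j$ for each kept $j$.

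Monotonicity of $g_n$ gives $\sum_{1\le j<L}2^jg_{2^j}\le2\Risk_{2^L}$. A checkpoint in the epochs $[l_k,L_k)$ is held for at most $k$ epochs. By \eqref{eq:hold}, these epochs have total excess at most $2^{k+1}\Risk_{2^{L_k}}\le2l_k$. Every other positive epoch contributes at most $1/\kappa$. Therefore
\[
 \EE_{2^J}(A)\le1+J/\kappa+\sum_{k:\,l_k<J}2l_k\le1+J/\kappa+4J.
\]

At most $l_k+L_k/k+1\le3L_k/k$ epochs in $[1,L_k]$ are kept. Choose a step-function charge with
\[
 d_i=\sum_{k\ge2}\frac{\ind_{\{4i\le L_k\}}}{kL_k}.
\]
Then
\[
 \sum_id_i=\sum_{k\ge2}\frac{\lfloor L_k/4\rfloor}{kL_k}=\infty,\qquad
 \sum_{j\text{ kept}}d_{\lceil j/4\rceil}\le\sum_{k\ge2}\frac3{k^2}<\infty.
\]
By Lemma~\ref{lem:charge}, the policy attains $(c,G)$, although $\Anch(c,G)=\infty$.
\end{proof}

\end{document}
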